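\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}_2}
\newcommand{\gen}{\mathscr{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\title{Recursive Optimal Control of McKean--Vlasov Type with a Generator Depending on the Law of $(Y,Z)$:\\ A Viscosity Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
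\maketitle

\begin{abstract}
We consider the optimal control of decoupled forward-backward stochastic differential equations of McKean--Vlasov type, with time-independent Lipschitz coefficients and a compact control set. The forward equation has a common and an idiosyncratic noise, and both volatilities may be controlled and degenerate. The generator depends on the joint law of $(Y,Z)$, and no monotonicity is assumed. We prove that the optimal cost $V(t,\mu)$ is the smallest zero of $y\mapsto w(t,\delta_{(\mu,y)})$, where $w$ solves a Hamilton--Jacobi--Bellman equation on $\PP(\PP(\R^n)\times\R)$. The function $w$ is the unique viscosity solution among functions of linear growth that are coercive in the last variable. Solutions are defined through a Hilbert space lift, and comparison holds for semicontinuous sub- and supersolutions. This corrects and extends a theorem of L.~Zhang, which is stated for one noise and for a generator that is monotone in the law of $Y$ and independent of the law of $Z$. Two examples show that the earlier theorem fails as stated, and that under its hypotheses $V(s,\cdot)$ need not determine $V(t,\cdot)$ for $t<s$. The state space therefore has to be enlarged.
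\end{abstract}

\noindent\textbf{AMS subject classifications:} 93E20, 49L25, 60H10, 49N80.

\noindent\textbf{Key words:} Dynamic programming, McKean--Vlasov forward-backward equations, common noise, time inconsistency, Hamilton--Jacobi--Bellman equation, viscosity solutions.

\tableofcontents

\section{Introduction}\label{sec1}

In a recursive control problem the cost is the initial value of a backward stochastic differential equation (BSDE). Peng \cite{Peng} showed that in the Markovian case the optimal cost obeys a dynamic programming principle (DPP) and is a viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation. Mean-field BSDEs were introduced by Buckdahn, Djehiche, Li and Peng \cite{BDLP,BLP}; see Li \cite{Li} for generators depending on the full law of the solution. For McKean--Vlasov control with an ordinary expected cost, the DPP holds when the conditional law of the state is taken as the state variable; see Pham and Wei \cite{PW} and Djete, Possama\"{\i} and Tan \cite{DPT}.

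Zhang \cite{Z} combined these two settings. In that paper the forward equation is driven by a common noise alone, and the generator depends on the unconditional law of $(Y,Z)$. The main result, \cite[Theorem 3.6]{Z}, asserts that the optimal cost is the unique viscosity solution of an HJB equation on $[0,T]\times\PP(\R^n)$, lifted to $L^2$. It assumes that the generator does not depend on the law of $Z$ and is nondecreasing in the law of $Y$. The addition of idiosyncratic noise is left open there.

Much is now known about uniqueness for second-order equations on $\PP(\R^n)$. Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR} compare solutions with smooth functions built from particle systems. Bayraktar, Cheung, Ekren, Qiu, Tai and Zhang \cite{BCEQTZ} extend that method to an uncontrolled, state-dependent common volatility. Comparison theorems for semicontinuous solutions are given in \cite{DJS,BEHZ1}, and in \cite{BEHZ2} for a smooth state- and law-dependent common volatility on the line. Zhou, Touzi and Zhang \cite{ZTZ} treat controlled volatilities with a notion of solution on a space of processes. Djete and Martini \cite{DM} study BSDEs along flows of conditional laws. These papers do not cover a generator that depends on the unconditional law of $(Y,Z)$. Huang \cite{H} points out that the DPP generally fails for controlled mean-field forward-backward systems, and constructs classical solutions of related HJB equations in three particular settings. We know of no viscosity characterization of the optimal cost for this problem other than the one asserted in \cite{Z}.

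Our aim is to give such a characterization under Lipschitz assumptions alone. The main points are the following.

\begin{itemize}
\item The equation of \cite{Z} cannot be kept. It evaluates the generator only at Dirac laws of $Y$, and two generators that agree on Dirac laws can have different optimal costs. Moreover, under the hypotheses of \cite{Z}, the function $V(s,\cdot)$ need not determine $V(t,\cdot)$ for $t<s$ (Section \ref{sec4}).

\item We run $Y$ forward, treat $Z$ as a control, and minimize the error in the terminal condition. The minimum $w$ is a function of the law of the pair formed by the conditional law of $X$ and by $Y$. It satisfies a DPP, and $V$ is its smallest zero (Theorem \ref{rep}). This device was used by Karnam, Ma and Zhang \cite{KMZ} for multidimensional BSDEs without mean-field terms. Germain, Pham and Warin \cite{GPW} use a related level-set method for constrained McKean--Vlasov control.

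\item Our main result, Theorem \ref{main}, shows that $w$ is the unique viscosity solution of its HJB equation in a class of coercive functions of linear growth. The generator may depend on the joint law of $(Y,Z)$ in any Lipschitz way, so the comparison theorem for BSDEs is not available. Idiosyncratic noise is included, and both volatilities may depend on the state, its conditional law and the control. As in \cite{Z}, test functions are defined on a Hilbert space lift and need not be law-invariant.

\item The equation is posed on a Wasserstein space over a Wasserstein space, and the volatility $Z$ is an unbounded control. We normalize the Hamiltonian in the manner of \cite{BPZ}. From \cite{CGKPR} we take the plan of comparing with smooth functions of finitely many particles, and the use of frozen controls as extra variables. We construct these functions by combining Krylov's shaking of coefficients \cite{K} with the Lasry--Lions regularization \cite{LLi}; see \cite{DDJ} for an earlier use of sup-convolutions to produce subsolutions in mean field control. The particle limit that we need is of the kind studied in \cite{La,DPT2}. We prove it by a direct coupling that allows both volatilities to be controlled.
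\end{itemize}

Section \ref{sec2} sets up the problem and relates $V$ to $w$. Section \ref{sec3} contains the HJB equation and the main theorem. The examples are in Section \ref{sec4} and some closing remarks in Section \ref{sec5}. The technical lemmas are proved in Section \ref{app}.

We use the following notation.

\begin{itemize}
\item $\PP(E)$ is the quadratic Wasserstein space over $E$, with distance $\WW$. We put $\mathscr M=\PP(\PP(\R^n)\times\R)$.

\item $\Omega^0=[0,1]\times C(\R_+;\R^d)$ and $\Omega^1=[0,1]\times C(\R_+;\R^{d'})$, with $d,d'\ge1$, carry the product of the Lebesgue and Wiener measures. Their coordinates are $(\upsilon^0,W)$ and $(\upsilon^1,B)$. The completed filtration $\F^i_t$ is generated by $\upsilon^i$ and the Brownian path up to time $t$. On $\Omega=\Omega^0\times\Omega^1$ we use the completed product filtration $\F_t$, and $\mathcal G=\sigma(\upsilon^1)$.

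\item A random variable is \emph{common} if it depends only on $\omega^0$. We write $\E^1$ and $\LL^1$ for the expectation and the law in $\omega^1$ with $\omega^0$ fixed, and $\E$ and $\LL$ for the unconditional ones. The $L^2$ norm is $\|\cdot\|$, and $\br{\xi}=(1+\|\xi\|^2)^{1/2}$.

\item $\HH_t=L^2(\F_t;\R^n)\times L^2(\F^0_t;\R)$ and $\HH=\HH_0$. For $\chi=(\xi,\eta)\in\HH_t$, we denote by $[\chi]\in\mathscr M$ the law of $(\LL^1(\xi),\eta)$. A function $v$ on $\mathscr M$ is lifted by $v(\chi)=v([\chi])$. Functions on $\PP(\R^m)$ are lifted in the same way.

\item A \emph{fibred isomorphism} from level $s$ to level $t$ is an isomorphism of probability spaces $\tau:(\Omega,\F_s)\to(\Omega,\F_t)$ of the form $\tau=(\tau^0(\omega^0),\tau^1(\omega^0,\omega^1))$, in which $\tau^0$ and almost every $\tau^1(\omega^0,\cdot)$ are isomorphisms of the factors. It maps $\chi\in\HH_t$ to $\chi\circ\tau\in\HH_s$, and $[\chi\circ\tau]=[\chi]$.
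\end{itemize}

\section{Recursive Control Systems with Common and Idiosyncratic Noise}\label{sec2}

Let $U=U^0\times U^1\subset\R^k$, where $U^0$ and $U^1$ are nonempty and compact. A \emph{control} is an $(\F_s)$-progressive $U$-valued process whose $U^0$-component is common. Either factor may be a single point. Given $\xi\in L^2(\F_t;\R^n)$ and a control $u$, consider
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
\mathrm dX_s&=b(X_s,\rho_s,u_s)\dd s+\sigma(X_s,\rho_s,u_s)\dd W_s+\varsigma(X_s,\rho_s,u_s)\dd B_s,\\
\mathrm dY_s&=-\bar f(X_s,Y_s,Z_s,u_s)\dd s+Z_s\dd W_s,\\
X_t&=\xi,\qquad Y_T=\bar\Phi(X_T),\qquad \rho_s=\LL^1(X_s).
\end{aligned}\right.
\end{equation}
Here $Y$ and $Z$ are common, and
\[
\bar f(\xi,\eta,z,u)=\E^1\big[f(\xi,\LL^1(\xi),\eta,z,\LL(\eta,z),u)\big],\qquad
\bar\Phi(\xi)=\E^1\big[\Phi(\xi,\LL^1(\xi))\big].
\]
We make two assumptions throughout.

\begin{enumerate}
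\item[\textbf{(A1)}] The map $(b,\sigma,\varsigma):\R^n\times\PP(\R^n)\times U\to\R^n\times\R^{n\times d}\times\R^{n\times d'}$ is Lipschitz.
\item[\textbf{(A2)}] The maps $f:\R^n\times\PP(\R^n)\times\R\times\R^d\times\PP(\R^{1+d})\times U\to\R$ and $\Phi:\R^n\times\PP(\R^n)\to\R$ are Lipschitz.
\end{enumerate}

The coefficients of \eqref{fbsde} are then Lipschitz maps between $L^2$ spaces. The usual Picard iteration and energy estimates (cf.\ \cite{BLP,Li}) give a unique square-integrable solution. Its initial value $Y^{t,\xi;u}_t$ is Lipschitz in $(\xi,u)$ for the $L^2$ norms, and
\begin{equation}\label{estX}
\|X_s\|\le C\br\xi,\qquad \|X_s-X_r\|\le C\br\xi|s-r|^{1/2}.
\end{equation}
If $(Y,Z)$ and $(Y',Z')$ solve the second equation of \eqref{fbsde} with the same $(X,u)$ and arbitrary terminal values, then
\begin{equation}\label{estY}
\sup_s\|Y_s\|^2+\int_t^T\|Z_s\|^2\dd s\le C\big(\|Y_T\|^2+\br\xi^2\big),\qquad
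\|Y_t-Y'_t\|\le C\|Y_T-Y'_T\|.
\end{equation}

Let $\mathcal U_t$ be the set of controls on $[t,T]$ that depend on $\omega^0$ only through $W_\cdot-W_t$. For $\xi\in L^2(\mathcal G;\R^n)$ and $u\in\mathcal U_t$, the cost $J(t,\xi;u)=Y_t^{t,\xi;u}$ is deterministic. Let $\mathcal R(t,\xi)$ be the closure of the bounded set $\{J(t,\xi;u):u\in\mathcal U_t\}$.

\medskip\noindent\textbf{Problem MVS.} Find $V(t,\xi)=\inf_{u\in\mathcal U_t}J(t,\xi;u)=\min\mathcal R(t,\xi)$.

\begin{remark}\rm
The model of \cite{Z} is the case $\varsigma=0$. In that case, allowing $u$ to depend on $B$ does not change $\mathcal R$. Indeed, for simple $\xi$ the process $B$ can be simulated from a $\mathcal G$-measurable variable independent of $\xi$, and the general case follows by continuity. We do not assume conditions (A6) and (A7) of \cite{Z}.
\end{remark}

We now enlarge the state. An \emph{extended control} is a pair $\alpha=(u,Z)$, where $u$ is a control and $Z$ is a common, progressive, square-integrable $\R^d$-valued process. Its value at time $s$ lies in the set $\A_s$ of $\F_s$-measurable \emph{actions} $a=(u,z)$. Here $u$ is $U$-valued with common first component, and $z\in L^2(\F^0_s;\R^d)$. Put $\A=\A_0$.

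For $\chi\in\HH_t$, let $\chi_s^{t,\chi,\alpha}=(X_s,Y_s)$ solve the two differential equations in \eqref{fbsde} \emph{forward} from $(X_t,Y_t)=\chi$. Gronwall's lemma gives
\begin{equation}\label{stab}
\sup_{t\le s\le T}\|\chi_s^{t,\chi,\alpha}-\chi_s^{t,\chi',\alpha'}\|^2\le C\Big(\|\chi-\chi'\|^2+\int_t^T\|\alpha_s-\alpha'_s\|^2\dd s\Big).
\end{equation}
Define
\begin{equation}\label{defw}
g(\xi,\eta)=\|\eta-\bar\Phi(\xi)\|,\qquad w(t,\chi)=\inf_\alpha g\big(\chi_T^{t,\chi,\alpha}\big).
\end{equation}
The function $g$ is the lift of a Lipschitz function on $\mathscr M$. The next three results are proved in the Appendix.

\begin{lemma}\label{rearr}
The map $\chi\mapsto[\chi]$ sends $\HH_t$ onto $\mathscr M$. For $\chi\in\HH_t$ and $\chi'\in\HH_s$,
\[
\WW([\chi],[\chi'])=\inf_\tau\|\chi\circ\tau-\chi'\|,
\]
where $\tau$ ranges over the fibred isomorphisms from level $s$ to level $t$.
\end{lemma}

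\begin{proposition}\label{propw}
The number $w(t,\chi)$ depends only on $T-t$ and $[\chi]$. There are $c,C>0$ such that, for $\chi=(\xi,\eta)$,
\begin{gather}
c\|\eta\|-C\br\xi\le w(t,\chi)\le C\br\chi,\label{growth}\\
|w(t,\chi)-w(t',\chi')|\le C\,\WW([\chi],[\chi'])+C\br\chi|t-t'|^{1/2}.\label{cont}
\end{gather}
Moreover, the DPP holds:
\begin{equation}\label{dpp}
w(t,\chi)=\inf_\alpha w\big(s,\chi_s^{t,\chi,\alpha}\big),\qquad t\le s\le T.
\end{equation}
\end{proposition}

Since only the horizon $T-t$ matters, $w$ is also defined for $t\in[-1,0)$, with the same estimates.

\begin{lemma}\label{derand}
If $\xi\in L^2(\mathcal G;\R^n)$, then $\E[Y_t^{t,\xi;u}]\in\mathcal R(t,\xi)$ for every control $u$, including those that depend on $\F^0_t$.
\end{lemma}

\begin{theorem}\label{rep}
Assume \emph{(A1)--(A2)}. There is $C_0\geq1$ such that, for all $t\in[0,T]$, $y\in\R$ and $\xi\in L^2(\mathcal G;\R^n)$ with law $\mu$,
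\[
C_0^{-1}\operatorname{dist}(y,\mathcal R(t,\xi))\le w(t,\delta_{(\mu,y)})\le C_0\operatorname{dist}(y,\mathcal R(t,\xi)).
\]
Consequently $V(t,\xi)$ depends only on $(t,\mu)$, and
\begin{equation}\label{Vw}
V(t,\mu)=\min\{y:w(t,\delta_{(\mu,y)})=0\}=\min_{y\in\R}\{y+C_0\,w(t,\delta_{(\mu,y)})\}.
\end{equation}
\end{theorem}

\paragraph{Proof.}
Let $u\in\mathcal U_t$, and let $Z$ come from the solution of \eqref{fbsde}. The extended control $(u,Z)$ has zero cost when started from $(\xi,J(t,\xi;u))$. Hence \eqref{stab} gives the upper bound.

Conversely, let $\alpha=(u,Z)$ be any extended control, started from $(\xi,y)$. The resulting pair $(Y,Z)$ solves the BSDE with terminal value $Y_T$. By Lemma \ref{derand} and \eqref{estY},
\[
\operatorname{dist}(y,\mathcal R(t,\xi))\le\big|y-\E Y_t^{t,\xi;u}\big|\le\big\|y-Y_t^{t,\xi;u}\big\|\le C\|Y_T-\bar\Phi(X_T)\|.
\]
This is the lower bound. Finally, $y+\operatorname{dist}(y,\mathcal R)\ge\min\mathcal R$ with equality at $y=\min\mathcal R$, which gives \eqref{Vw}. \qed

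\section{Hamilton--Jacobi--Bellman Equation on the Enlarged Space}\label{sec3}

We first describe the test functions. Let $\mathcal C^{1,2}$ be the class of functions $\phi$ on $[0,T]\times\PP(\R^m)$ with two properties. The functions $\phi$, $\partial_t\phi$, the Lions derivative $\partial_\pi\phi(t,\pi)(p)$ and $\partial_p\partial_\pi\phi(t,\pi)(p)$ exist and are jointly continuous; and the last one is bounded. If $\mathrm dP=\beta\dd s+\Sigma\dd\mathbf W$ is an It\^o process with square-integrable coefficients, then for a.e.\ $s$,
\begin{equation}\label{ito0}
\frac{\mathrm d}{\mathrm ds}\phi(s,\LL(P_s))=\partial_t\phi+\E\Big[\partial_\pi\phi(P_s)\cdot\beta_s+\tfrac12\operatorname{tr}\big(\partial_p\partial_\pi\phi(P_s)\Sigma_s\Sigma_s^\top\big)\Big],
\end{equation}
and the integrated identity holds. For bounded coefficients this is the chain rule of \cite[Section 5.7]{CD}. The general case follows by truncation, because $\partial_p\partial_\pi\phi$ is bounded.

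Let $\Omega^{(N)}=\Omega^0\times(\Omega^1)^N$, with its product filtration $\F^{(N)}_s$ and Brownian motion $\mathbf W=(W,B^1,\dots,B^N)$. For a random variable $\xi$ on $\Omega$, let $\xi^i$ be its copy on $\Omega^{(N)}$ that uses the $i$-th factor $\Omega^1$. A \emph{test function} is a function
\begin{equation}\label{test}
\varphi(t,\chi)=\phi(t,\LL(P)),\qquad P=(\xi^1,\dots,\xi^N,\eta,\lambda^1,\dots,\lambda^N),
\end{equation}
where $N\ge1$, $\phi\in\mathcal C^{1,2}$, and the \emph{label} $\lambda$ is a fixed random vector in $L^2(\F_0)$. The formula makes sense on every $\HH_s$. Test functions form a vector space, which is stable under composition with smooth functions of bounded derivative. Examples are $\br\xi^2$, $\br\eta$ and the linear forms $(p,\chi)_{\HH}$.

For an action $a=(u,z)$, define $\gen^a\varphi(t,\chi)$ to be the expectation in \eqref{ito0}, evaluated at $P$, with
\begin{align*}
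\beta&=\big(b^1,\dots,b^N,-\bar f(\xi,\eta,z,u),0\big),\\
\Sigma\dd\mathbf W&=\big((\sigma^i\dd W+\varsigma^i\dd B^i)_{i\le N},\ z\dd W,\ 0\big).
\end{align*}
Here $b^i=b(\xi^i,\LL^1(\xi),u^i)$, and $\sigma^i$ and $\varsigma^i$ are defined likewise. Along every extended trajectory,
\begin{equation}\label{ito}
\varphi(s,\chi_s)-\varphi(t,\chi_t)=\int_t^s(\partial_t+\gen^{\alpha_r})\varphi(r,\chi_r)\dd r.
\end{equation}

For example, let $\varphi(\chi)=\E[\Psi(\LL^1(\xi),\eta)]$, where $\Psi(\mu,y)$ is the integral against $\mu^{\otimes N}$ of a $C_b^2$ function of $(x^1,\dots,x^N,y)$. With a tilde denoting a conditionally independent copy,
\begin{align*}
\gen^a\varphi=\E\Big[&\partial_\mu\Psi(\xi)\cdot b+\tfrac12\operatorname{tr}\big(\partial_x\partial_\mu\Psi(\xi)(\sigma\sigma^\top+\varsigma\varsigma^\top)\big)+\tfrac12\operatorname{tr}\big(\sigma^\top\partial^2_\mu\Psi(\xi,\tilde\xi)\tilde\sigma\big)\\
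&-\partial_y\Psi\,\bar f(\xi,\eta,z,u)+\partial_y\partial_\mu\Psi(\xi)\cdot\sigma z+\tfrac12\partial_y^2\Psi\,|z|^2\Big].
\end{align*}

The infimum of $\gen^a\varphi$ over $a$ may be $-\infty$, because $z$ is unbounded. We therefore use the normalized operator
\[
\mathcal H[\varphi](t,\chi)=\inf_{a=(u,z)\in\A}\frac{(\partial_t+\gen^a)\varphi(t,\chi)}{1+\|z\|^2},
\]
which is finite and locally bounded. Let $\mathcal H_*[\varphi]$ be its lower semicontinuous envelope on $[0,T)\times\HH$. The HJB equation is
\begin{equation}\label{hjb}
-\mathcal H[v]=0\quad\text{on }[0,T)\times\mathscr M,\qquad v(T,\cdot)=g.
\end{equation}

\begin{definition}\label{defvis}\rm
Let $v:[0,T]\times\mathscr M\to\R$.

(1) The function $v$ is a \emph{viscosity subsolution} of \eqref{hjb} if it is upper semicontinuous, $v(T,\cdot)\le g$, and for every test function $\varphi$ we have $\mathcal H[\varphi]\ge0$ at each local maximum of $v-\varphi$ on $[0,T)\times\HH$.

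(2) It is a \emph{viscosity supersolution} if it is lower semicontinuous, $v(T,\cdot)\ge g$, and for every test function $\varphi$ we have $\mathcal H_*[\varphi]\le0$ at each local minimum of $v-\varphi$ on $[0,T)\times\HH$.

(3) It is a \emph{viscosity solution} if it is both.
\end{definition}

We can now state the main result.

\begin{theorem}\label{main}
Assume \emph{(A1)--(A2)}. Then $w$ is a viscosity solution of \eqref{hjb}. Let $\underline v$ be a subsolution and $\overline v$ a supersolution such that, for some $c,C>0$,
\[
\underline v(t,\chi)\le C\br\chi,\qquad\overline v(t,\chi)\ge c\|\eta\|-C\br\xi .
\]
Then $\underline v\le w\le\overline v$. In particular, \eqref{hjb} has exactly one viscosity solution with bounds of the form \eqref{growth}, and the value of Problem MVS is obtained from it by \eqref{Vw}.
\end{theorem}

The existence proof uses the following lemma, which transfers inequalities from $\HH$ to $\HH_s$.

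\begin{lemma}\label{transfer}
Let $\varphi$ be a test function, $\chi_0\in\HH$, $\chi\in\HH_s$ and $a=(u,z)\in\A_s$. There are $\chi_j\in\HH$ and $a_j=(u_j,z_j)\in\A$ such that $[\chi_j]=[\chi]$, $\|z_j\|=\|z\|$, $\|\chi_j-\chi_0\|\to\|\chi-\chi_0\|$ and, for every $t$,
\[
(\varphi,\partial_t\varphi,\gen^{a_j}\varphi)(t,\chi_j)\to(\varphi,\partial_t\varphi,\gen^a\varphi)(t,\chi).
\]
\end{lemma}

\paragraph{Proof.}
Apply Lemma \ref{rearr}, in higher dimension, to $(\chi_0,\lambda)$ regarded both at level $0$ and at level $s$. It gives fibred isomorphisms $\tau_j$ from level $0$ to level $s$ such that $(\chi_0,\lambda)\circ\tau_j^{-1}\to(\chi_0,\lambda)$ in $L^2$. Put $(\chi_j,a_j)=(\chi,a)\circ\tau_j$. The three quantities at $(\chi_j,a_j)$ with label $\lambda$ equal those at $(\chi,a)$ with label $\lambda\circ\tau_j^{-1}$. They converge by the continuity of the derivatives of $\phi$ and the bound on $\partial_p\partial_\pi\phi$. \qed

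\medskip
For uniqueness we construct classical subsolutions in two cases. Each case consists of a time $t_1\in(0,T]$, a Lipschitz function $G$ on $\mathscr M$, a set $\mathbb B\subset\A$, and a function $w^{\mathbb B}$ on $[-1,t_1]\times\HH$ that is continuous in time.
\begin{enumerate}
\item[(I)] $t_1=T$, $G=g$, $\mathbb B=\A$ and $w^{\mathbb B}=w$.
\item[(II)] $t_1$ and $G$ are arbitrary, $\mathbb B=\{a\}$, and $w^{\mathbb B}(t,\chi)=G(\chi^{0,\chi,a}_{t_1-t})$. Here $a$ is used as a control that is constant in time.
\end{enumerate}

\begin{proposition}\label{classical}
In either case, let $t_0\in[0,t_1)$, $\chi_0\in\HH$ and $\delta>0$. There is a test function $\psi$ such that
\begin{enumerate}
\item[\rm(i)] $(\partial_t+\gen^a)\psi\ge0$ on $[0,t_1)\times\HH$ for all $a\in\mathbb B$;
\item[\rm(ii)] $\psi(t_1,\chi)\le G(\chi)+\delta\br\chi$ for all $\chi\in\HH$;
\item[\rm(iii)] $\psi(t_0,\chi_0)\ge w^{\mathbb B}(t_0,\chi_0)-\delta$;
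\item[\rm(iv)] $\psi(t,\chi)\le C_\psi\br\chi$, and $\psi$ is bounded on bounded sets.
\end{enumerate}
\end{proposition}

The construction uses the following particle system on $\Omega^{(N)}$, where $\rho^N=\frac1N\sum_i\delta_{X^i}$:
\begin{equation}\label{part}
\left\{\begin{aligned}
\mathrm dX^i&=b(X^i,\rho^N,u^i)\dd s+\sigma(X^i,\rho^N,u^i)\dd W+\varsigma(X^i,\rho^N,u^i)\dd B^i,\\
\mathrm dY&=-\frac1N\sum_{i=1}^Nf(X^i,\rho^N,Y,Z,\LL(Y,Z),u^i)\dd s+Z\dd W.
\end{aligned}\right.
\end{equation}

In case (I) the state is $P=(X^1,\dots,X^N,Y)$. A particle control $\alpha=(u^1,\dots,u^N,Z)$ is square-integrable and $(\F_s^{(N)})$-progressive, and the $U$-valued processes $u^i$ share their first component. The \emph{sample} of $\chi$ is $\chi^{(N)}=(\xi^1,\dots,\xi^N,\eta)$.

In case (II) there is no control. The state has additional components $(u^i,z^i)_{i\le N}$ with zero dynamics, and $Z=\frac1N\sum_iz^i$. The coefficients are extended to $u\in\R^k$ as Lipschitz functions by McShane's formula. The sample is $\chi^{(N)}=(\xi^1,\dots,\xi^N,\eta,a^1,\dots,a^N)$.

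In both cases we give the state space $\R^m$ the Euclidean norm in which each particle has weight $1/N$ and $Y$ has weight $1$. We write \eqref{part} as
\[
\mathrm dP=\beta(P,\alpha)\dd s+\Sigma(P,\alpha)\dd\mathbf W.
\]
The pair $(\beta,\Sigma)$ is Lipschitz in $P\in L^2$, with a constant $L$ independent of $N$ and $\alpha$. Put $G_N(\LL(P))=G(\LL(\rho^N,Y))$. This function has at most the Lipschitz constant of $G$. Let $v_N(t,\pi)$ be the infimum of $G_N(P_{t_1-t})$ over the solutions of \eqref{part} with $\LL(P_0)=\pi$.

Given an It\^o process $\mathrm dP=\beta'\dd s+\Sigma'\dd\mathbf W$ with square-integrable coefficients and a particle control $\alpha$, their \emph{defect} is
\[
\mathcal D_r=\|\beta'_r-\beta(P_r,\alpha_r)\|^2+\|\Sigma'_r-\Sigma(P_r,\alpha_r)\|^2 .
\]
Finally, for $R\ge1$ we introduce the test function
\[
\Pi_R(\xi)=R^{-2}+\E[\vartheta_R(\xi)],\qquad\vartheta_R(x)=\frac{|x|^4}{R^2+|x|^2}.
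\]
For each $\xi$, $\Pi_R(\xi)\to0$ as $R\to\infty$.

The next three lemmas are proved in the Appendix. Their constants $C$ and $K$ may depend on $G$ and, in case (II), on $a$. They do not depend on $N$, $R$, $\Lambda$ or $\varepsilon$.

\begin{lemma}\label{moment}
For every action $a$ we have $|\gen^a\Pi_R|\le K\Pi_R$. For each $R$ there is $N_R$ such that the following holds for $N\ge N_R$ and all $\chi=(\xi,\eta)$:
\[
|G_N(\chi^{(N)})-G(\chi)|\le C\,\Pi_R(\xi)^{1/2},
\]
and the sample of a trajectory $(X_r,Y_r)$ with constant action $a\in\mathbb B$, paired with the sample of that action, has defect $\mathcal D_r\le C\,\Pi_R(X_r)$.
\end{lemma}

\begin{lemma}\label{track}
For every $\chi\in\HH$,
\[
\liminf_{N\to\infty}\ \inf_{-1\le t\le t_1}\big[v_N(t,\chi^{(N)})-w^{\mathbb B}(t,\chi)\big]\ge0.
\]
\end{lemma}

\begin{lemma}\label{smooth}
Let $\Lambda\ge1$ and $0<\varepsilon\le1/(6\Lambda)$. There is $\phi\in\mathcal C^{1,2}$, with $|\phi(t,P)|\le C\br P$, such that
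\begin{gather}
\phi(t,P_s)\le\phi(t+h,P_{s+h})+12\Lambda\int_s^{s+h}\mathcal D_r\dd r+C\Lambda\varepsilon^2h,\label{s1}\\
\phi(t_1,P)\le G_N(P)+C\sqrt\varepsilon\,\br P,\qquad
\phi(t,P)\ge\inf_{0\le r\le\varepsilon}v_N(t-r,P)-C/\Lambda.\label{s2}
\end{gather}
Here $s\ge0$ and $0\le t<t+h\le t_1$, and \eqref{s1} holds for every It\^o process and every particle control on $[s,s+h]$.
\end{lemma}

\paragraph{Proof of Proposition \ref{classical}.}
Take $N\ge N_R$ and $\varepsilon\le\min\{1/R,1/(6\Lambda)\}$. Put $\varphi(t,\chi)=\phi(t,\chi^{(N)})$. This is a test function; in case (II) its label is $a$.

Apply \eqref{s1} to the sample of the trajectory with constant action $a\in\mathbb B$, divide by $h$, and let $h\downarrow0$. By \eqref{ito}, Lemma \ref{moment} and the bound $\varepsilon^2\le\Pi_R$,
\[
(\partial_t+\gen^a)\varphi(t,\chi)\ge-C_1\Lambda\,\Pi_R(\xi),\qquad t<t_1 .
\]
By \eqref{s2}, Lemma \ref{moment} and Young's inequality,
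\[
\varphi(t_1,\chi)\le G(\chi)+\Lambda\Pi_R(\xi)+C/\Lambda+C\sqrt\varepsilon\,\br\chi .
\]
Set
\[
\psi(t,\chi)=\varphi(t,\chi)-(C_1+1)\Lambda\,e^{(K+1)(t_1-t)}\,\Pi_R(\xi).
\]
Then (i) follows from $|\gen^a\Pi_R|\le K\Pi_R$, and (iv) is clear. Now choose the parameters in order. Take $\Lambda$ large; then $R$ so large that $\Lambda\Pi_R(\xi_0)$ is small; then $N$ large; then $\varepsilon$ small. The terminal estimate gives (ii). Lemma \ref{track}, \eqref{s2} and the continuity of $w^{\mathbb B}(\cdot,\chi_0)$ give (iii). \qed

\paragraph{Proof of Theorem \ref{main}.}
We use Stegall's variational principle \cite{S} in $\R\times\HH$. It states that a lower semicontinuous function bounded below on a closed bounded convex subset of a Hilbert space attains its minimum there after the addition of a suitable, arbitrarily small, continuous linear form. For such a form $\ell(t,\chi)=p_0t+(p,\chi)_\HH$,
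\begin{equation}\label{lin}
|(\partial_t+\gen^a)\ell(t,\chi)|\le C(|p_0|+\|p\|)(\br\chi+\|z\|).
\end{equation}

\emph{Step 1: $w$ is a viscosity solution.}
The function $w$ is continuous, and $w(T,\cdot)=g$.

Suppose that $w-\varphi$ has a local maximum at $(t_0,\chi_0)$. Fix $a\in\A$ and let $\chi_s=\chi_s^{t_0,\chi_0,a}$. By Lemma \ref{transfer} and \eqref{dpp}, for $s>t_0$ close to $t_0$,
\[
\varphi(s,\chi_s)-\varphi(t_0,\chi_0)\ge w(s,\chi_s)-w(t_0,\chi_0)\ge0.
\]
The integrand in \eqref{ito} is continuous, so $(\partial_t+\gen^a)\varphi(t_0,\chi_0)\ge0$. Hence $\mathcal H[\varphi](t_0,\chi_0)\ge0$.

Suppose now that $w-\varphi$ has a local minimum at $(t_0,\chi_0)$ and that $\mathcal H_*[\varphi](t_0,\chi_0)>0$. There are $\theta,r>0$, with $t_0+r<T$, such that
\[
w-\varphi\ge(w-\varphi)(t_0,\chi_0),\qquad(\partial_t+\gen^a)\varphi\ge\theta(1+\|z\|^2)
\]
whenever $t_0\le t\le t_0+r$, $\|\chi-\chi_0\|<2r$ and $a\in\A$. By Lemma \ref{transfer}, both inequalities persist for $\chi\in\HH_s$ and $a\in\A_s$.

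Take any extended control, with trajectory $\chi_s$ from $(t_0,\chi_0)$. Let $s^*$ be the minimum of $t_0+r$ and the first time at which $\|\chi_s-\chi_0\|=r$. This time is deterministic. Put $I=\int_{t_0}^{s^*}(1+\|Z_s\|^2)\dd s$. The equations give $\|\chi_{s^*}-\chi_0\|^2\le CI$, with $C$ independent of the control. Thus $I\ge I_0:=\min\{r,r^2/C\}$. By \eqref{ito},
\[
g(\chi_T)\ge w(s^*,\chi_{s^*})\ge w(t_0,\chi_0)+\theta I_0 .
\]
Since the control was arbitrary, this contradicts \eqref{defw}.

\emph{Step 2: $\underline v\le w$.}
We claim that, for $t_0<t_1\le T$, $\chi_0\in\HH$ and $a\in\A$,
\begin{equation}\label{mono}
\underline v(t_0,\chi_0)\le\underline v(t_1,\chi_1),\qquad\chi_1=\chi_{t_1}^{t_0,\chi_0,a}.
\end{equation}
For large $j$, the functions $\Gamma_j(M)=\sup_{M'}\{\underline v(t_1,M')-j\WW(M,M')\}$ are finite and Lipschitz, and they decrease to $\underline v(t_1,\cdot)$. Let $\psi$ be given by Proposition \ref{classical} in case (II), with $G=-\Gamma_j$. Choose $K_a$ so that $\gen^a\br\chi^2\le(K_a-1)\br\chi^2$, and put
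\[
\varphi=-\psi+\delta e^{K_a(t_1-t)}\br\chi^2 .
\]
Then $(\partial_t+\gen^a)\varphi\le-\delta$ for $t<t_1$, and $\underline v-\varphi\le0$ at $t=t_1$. Also $\underline v-\varphi\to-\infty$ as $\|\chi\|\to\infty$, uniformly in $t\in[0,t_1]$.

Suppose that $(\underline v-\varphi)(t_0,\chi_0)>0$. Apply Stegall's principle on the product of $[0,t_1]$ and a large closed ball. For arbitrarily small $\ell$, the function $\underline v-\varphi-\ell$ has a maximum at a point where $\underline v-\varphi>0$. This point has $t<t_1$ and lies in the interior of the ball. By \eqref{lin}, $(\partial_t+\gen^a)(\varphi+\ell)<0$ there, contrary to the subsolution property. Therefore
\[
\underline v(t_0,\chi_0)\le\varphi(t_0,\chi_0)\le\Gamma_j(\chi_1)+\delta+\delta e^{K_aT}\br{\chi_0}^2 .
\]
Letting $\delta\to0$ and then $j\to\infty$ proves \eqref{mono}.

A fibred isomorphism extends \eqref{mono} to $\chi_0\in\HH_{t_0}$ and $a\in\A_{t_0}$. Iterating, we obtain $\underline v(t,\chi)\le g(\chi_T^{t,\chi,\alpha})$ for every extended control that is piecewise constant in time. Such controls are dense in $L^2$, so \eqref{stab} gives $\underline v\le w$.

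\emph{Step 3: $w\le\overline v$.}
We first construct a strict subsolution. By (A1)--(A2) and Young's inequality, there is $K_1$ such that, for all actions,
\[
\gen^a\br\eta=\frac{\frac12\|z\|^2-\E[\eta\bar f]}{\br\eta}\ge\frac{\|z\|^2}{4\br\eta}-K_1(\br\eta+\br\xi),\qquad\gen^a\br\xi^2\le K_1\br\xi^2 .
\]
Hence $\Theta(t,\chi)=e^{-K_1(T-t)}\br\eta-e^{(2K_1+1)(T-t)}\br\xi^2$ satisfies
\begin{equation}\label{Theta}
(\partial_t+\gen^a)\Theta\ge1+e^{-K_1T}\frac{\|z\|^2}{4\br\eta},\qquad\Theta(T,\cdot)\le g+C_2.
\end{equation}
The second inequality uses $\br\eta\le g(\chi)+C\br\xi$.

Suppose that $\overline v(t_0,\chi_0)\le\gamma-4\theta$, where $\gamma=w(t_0,\chi_0)\geq0$ and $\theta>0$. Necessarily $t_0<T$. Let $\varrho$ be smooth and nondecreasing, with bounded derivative, such that $\varrho(r)=r$ for $r\le\gamma$ and $\varrho(r)\le\min\{r,\gamma+1\}$ for all $r$. Fix $\kappa\in(0,\frac12\min\{1,c\}]$ with
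\[
\kappa\big(2\gamma+2+C_2+|\Theta(t_0,\chi_0)|\big)\le\theta/2 .
\]
Let $\psi$ be given by Proposition \ref{classical} in case (I), for a $\delta$ to be chosen, and put $\varphi=\varrho(\psi)+\kappa\Theta$. Then
\[
\overline v-\varphi\ge c\|\eta\|-\kappa\br\eta+\kappa\br\xi^2-C\br\xi-\gamma-1 .
\]
So $\overline v-\varphi>0$ for $\|\chi\|\ge R_0$, where $R_0>\|\chi_0\|$ does not depend on $\delta$. Choose $\delta$ with $\delta(1+R_0)\le\theta/2$.

By Proposition \ref{classical}(iii), $(\overline v-\varphi)(t_0,\chi_0)\le-3\theta$. At $t=T$ and for $\|\chi\|\le R_0$,
\begin{align*}
\overline v-\varphi&\ge(1-\kappa)g-\min\{g+\delta\br\chi,\gamma+1\}-\kappa C_2\\
&\ge-\kappa(2\gamma+2+C_2)-\delta\br\chi\ge-\theta .
\end{align*}
The second inequality follows by separating the cases $g\le2\gamma+2$ and $g>2\gamma+2$.

By Stegall's principle, for arbitrarily small $\ell$, the function $\overline v-\varphi-\ell$ attains its minimum over $[0,T]\times\{\|\chi\|\le R_0\}$ at a point with $t<T$ and $\|\chi\|<R_0$. On the other hand,
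\[
(\partial_t+\gen^a)\varrho(\psi)=\varrho'(\psi)\,(\partial_t+\gen^a)\psi\ge0,
\]
because \eqref{ito0} contains no second derivative in the measure. By \eqref{Theta} and \eqref{lin}, for small $\ell$ the function $\mathcal H[\varphi+\ell]$ is bounded below by a positive constant on $[0,T)\times\{\|\chi\|\le R_0\}$. Thus $\mathcal H_*[\varphi+\ell]>0$ at the minimum point, contrary to the supersolution property.

The last assertion of the theorem follows from Proposition \ref{propw} and Theorem \ref{rep}. \qed

\section{Why the State Space Must Be Enlarged}\label{sec4}

In this section $\varsigma=0$, and $f$ depends on the law of $(Y,Z)$ only through the law $\nu$ of $Y$. We write $\bar\nu$ for the mean of $\nu$. The hypotheses of \cite[Theorem 3.6]{Z} then reduce to (A1)--(A2) and the monotonicity condition
\begin{equation}\label{A6}
f(x,\mu,y,z,\LL(\eta_1),u)-f(x,\mu,y,z,\LL(\eta_2),u)\le C\|(\eta_1-\eta_2)^+\|.
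\end{equation}
Condition (A7) of \cite{Z} holds for every Lipschitz generator. In the HJB equation of \cite{Z}, the argument $\nu$ is the law of the number $V(t,\mu)$, which is a Dirac mass.

\begin{proposition}\label{ex1}
There are two problems satisfying \emph{(A1)--(A2)} and \eqref{A6} that have the same HJB equation in the sense of \cite{Z}, the same terminal condition, and different value functions. Hence \cite[Theorem 3.6]{Z} does not hold as stated.
\end{proposition}

\paragraph{Proof.}
Take $n=d=1$, $b=0$, $\sigma=1$, $\Phi=x$ and no control. The generators
\[
f_1(\nu)=\bar\nu^{\,+},\qquad f_2(\nu)=\int y^+\,\nu(\mathrm dy)
\]
are Lipschitz, satisfy \eqref{A6}, and agree on Dirac masses. Start from $X_0=0$. For $f_1$ the solution is $Y=W$, so $V_1(0,\delta_0)=0$. For $f_2$ it is $Y_s=W_s+c(s)$, where $c(s)=\int_s^T\E(W_r+c(r))^+\dd r$. Hence $V_2(0,\delta_0)\ge\int_0^T\E W_r^+\dd r>0$. \qed

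\medskip
The difficulty is that restarting \eqref{fbsde} from a realization of $\rho_s$ changes the unconditional law of $Y$ after time $s$. The next example shows that this cannot be repaired by choosing a different equation on $\PP(\R^n)$.

\begin{proposition}\label{ex2}
There are $T>1$, coefficients $b,\sigma,f$ and terminal costs $\Phi_1,\Phi_2$, satisfying \emph{(A1)--(A2)} and \eqref{A6}, such that
\[
V_1(T-1,\cdot)=V_2(T-1,\cdot)\quad\text{on }\PP(\R^2),\qquad V_2(0,\delta_0)\ge V_1(0,\delta_0)+\tfrac12 .
\]
Thus there is in general no operator, depending only on $(b,\sigma,f,U)$ and the times $t<s$, that maps $V(s,\cdot)$ to $V(t,\cdot)$.
\end{proposition}

\paragraph{Proof.}
Take $n=2$, $d=1$, $b=(0,u)^\top$, $\sigma=(1,0)^\top$ and $U=[-1,1]$. The control may be common or individual. Let $\bar\mu_1,\bar\mu_2$ be the coordinates of the mean of $\mu$, and put
\[
c(\theta)=\operatorname{dist}(\theta,2\mathbb Z),\qquad D(\nu)=\tfrac12\int|y-\bar\nu|\,\nu(\mathrm dy),\qquad k(\nu)=\min\{1,(D(\nu)-1)^+\}.
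\]
Define
\[
f=\bar\nu-y+c(\bar\mu_2)k(\nu),\qquad\Phi_1=\bar\mu_1,\qquad\Phi_2=\bar\mu_1+1-c(\bar\mu_2).
\]
These functions are Lipschitz, and $c$ and $k$ take values in $[0,1]$. We have $|k(\LL(\eta_1))-k(\LL(\eta_2))|\le\E|\eta_1-\eta_2|$. So the left side of \eqref{A6} is at most $\E(\eta_1-\eta_2)+\E|\eta_1-\eta_2|=2\E(\eta_1-\eta_2)^+$.

Start at $(t,\mu)$. Let $\theta_s$ be the second coordinate of the mean of $\rho_s$, which is $1$-Lipschitz in $s$, and let $\nu_s=\LL(Y_s)$. Taking expectations in the BSDE gives
\[
J=\E[Y_T]+\E\int_t^Tc(\theta_s)k(\nu_s)\dd s\ge\bar\mu_1 .
\]
Solving the linear equation for $Y-\E Y$ gives
\[
Y_s-\E Y_s=e^{s-T}(W_s-W_t)+r_s,\qquad|r_s|\le e^{s-T}+\int_s^Te^{s-q}\dd q=1,
\]
and $r=0$ when the control is deterministic.

Let $t=T-1$, and choose a constant control that brings $\theta_T$ to an odd integer. Then $D(\nu_s)\le\frac12\E|W_1|<1$, so $k(\nu_s)=0$. For both terminal costs, $J=\bar\mu_1$. Hence $V_1(T-1,\mu)=V_2(T-1,\mu)=\bar\mu_1$.

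Now let $t=0$ and $\mu=\delta_0$. The control $u=0$ gives $V_1(0,\delta_0)=0$. Take $T$ so large that $e^{-1}\E|W_{T-1}|\ge5$. Then $k(\nu_s)=1$ on $[T-1,T]$ for every control. With $c_T=c(\theta_T)$, the cost for $\Phi_2$ is at least
\[
\E\Big[1-c_T+\int_0^1(c_T-q)^+\dd q\Big]=\E\big[1-c_T+\tfrac12c_T^2\big]\ge\tfrac12 .
\]
This proves the proposition. \qed

\section{Concluding Remarks}\label{sec5}

When the generator depends on the law of its own solution, the optimal cost need not evolve autonomously on $\PP(\R^n)$. Under (A1)--(A2) it is the smallest zero of the unique coercive solution of \eqref{hjb} with linear growth. Theorem \ref{rep} shows more: the zeros of that solution form exactly the closure of the set of attainable costs.

Two questions remain. First, our comparison proof uses labels, both for the linear perturbations and for the frozen actions. We have not proved uniqueness when only law-invariant test functions are allowed. Second, the proof uses the fact that $X$ does not depend on $(Y,Z)$, and fully coupled systems are not covered.

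\section{Appendix: Technical Lemmas}\label{app}

\subsection{Proof of Lemma \ref{rearr}}

All the spaces $(\Omega^i,\F^i_t)$ are atomless and standard, so we identify them with $[0,1]$. Given $M\in\mathscr M$, choose a common pair $(\mu,\eta)$ with law $M$. Then choose a jointly measurable $\xi$ such that $\xi(\omega^0,\cdot)$ has law $\mu(\omega^0)$. This proves surjectivity.

The inequality $\le$ is clear. Both sides of the identity are $1$-Lipschitz in $\chi$ and in $\chi'$. We may therefore assume that both are constant on the cells of a uniform $j\times j$ grid of $[0,1]^2$. By Birkhoff's theorem, some optimal plan between $[\chi]$ and $[\chi']$ is a permutation of the rows. For each pair of matched rows, some optimal plan between the two conditional laws is a permutation of the cells. These permutations define a fibred isomorphism that attains the distance. \qed

\subsection{Proof of Proposition \ref{propw}}

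Extend a fibred isomorphism from level $s$ to level $t$ by sending the Brownian increments after $s$ to those after $t$. The extension gives a bijection between extended trajectories on $[t,t+h]$ and on $[s,s+h]$, and it preserves $[\,\cdot\,]$. Together with \eqref{stab} and Lemma \ref{rearr}, this shows that $w$ depends only on the horizon and on $[\chi]$, and that it is Lipschitz in $[\chi]$.

The identity \eqref{dpp} follows by splitting and concatenating controls. No measurable selection is needed, since $\chi_s$ is a single point of $\HH_s$.

The choice $Z=0$ gives the upper bound in \eqref{growth}. By \eqref{estX} and \eqref{estY}, every trajectory satisfies
\begin{equation}\label{apriori}
\sup_s\|\chi_s\|^2+\int_t^T\|Z_s\|^2\dd s\le C\big(g(\chi_T)^2+\br\xi^2\big).
\end{equation}
This gives the lower bound. It also shows that the left side of \eqref{apriori} is at most $C\br\chi^2$ for controls within $1$ of the infimum.

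It remains to prove continuity in time. We have $w(t+h,[\chi])=\inf_\alpha g(\chi_{T-h}^{t,\chi,\alpha})$. Prolonging a nearly optimal control with $Z=0$ gives
\[
w(t,[\chi])\le w(t+h,[\chi])+C\br\chi\sqrt h .
\]
Conversely, take a nearly optimal control on $[t,T]$. Since $Y_{T-h}=\E[Y_T+\int_{T-h}^T\bar f\dd s\mid\F^0_{T-h}]$, Jensen's inequality, \eqref{estX} and \eqref{apriori} give
\[
g(\chi_{T-h})\le\|Y_T-\bar\Phi(X_{T-h})\|+\int_{T-h}^T\|\bar f\|\dd s\le g(\chi_T)+C\br\chi\sqrt h .
\]
This proves \eqref{cont}. \qed

\subsection{Proof of Lemma \ref{derand}}

We may assume $t<T$. Up to null sets, $\F^0_t$ is generated by a uniform variable $\upsilon$. Consider controls that, for some $h_0>0$, equal a fixed point of $U$ on $[t,t+h_0]$ and afterwards depend on $\omega^0$ only through $\upsilon$ and $W_\cdot-W_{t+h_0}$. They are dense in $L^2$, so it suffices to treat such a control $u$.

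For $h\le h_0$, replace $\upsilon$ by a uniform variable that is a function of $W_{t+h}-W_t$. This gives a control $u^h\in\mathcal U_t$. By equality in law,
\[
\E Y_{t+h}^{t+h,\xi;u}=\E Y_{t+h}^{t+h,\xi;u^h}.
\]
For every control $u'$, uniqueness gives $Y^{t,\xi;u'}_{t+h}=Y_{t+h}^{t+h,X_{t+h};u'}$, where the initial state $X_{t+h}$ is kept as a random variable. Hence \eqref{estX}, \eqref{estY} and the Lipschitz dependence on the initial state yield
\[
\big|\E Y_t^{t,\xi;u'}-\E Y_{t+h}^{t+h,\xi;u'}\big|\le C\br\xi\sqrt h .
\]
Thus $J(t,\xi;u^h)\to\E Y_t^{t,\xi;u}$ as $h\to0$. \qed

\subsection{Proof of Lemma \ref{moment}}

Put $j(x)=|x|^2/(R^2+|x|^2)$. Differentiation gives $|D\vartheta_R|\le Cj|x|$ and $|D^2\vartheta_R|\le Cj$. Hence
\[
|\gen^a\Pi_R|\le C\,\E\big[j(\xi)\big(1+|\xi|^2+\E^1|\xi|^2\big)\big].
\]
We have $j|x|^2=\vartheta_R$ and $j\le\vartheta_R+R^{-2}$. Since $j$ increases with $|x|$, Chebyshev's association inequality gives $\E^1[j(\xi)]\,\E^1|\xi|^2\le\E^1[\vartheta_R(\xi)]$. This proves the first assertion. In particular, along every trajectory,
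\begin{equation}\label{UI}
\tfrac12\E\big[|X_s|^2\mathbf 1_{\{|X_s|>R\}}\big]\le\Pi_R(X_s)\le e^{K(s-t)}\Pi_R(X_t).
\end{equation}

Let $e_N(\xi)=\E\,\WW^2\big(\LL^1(\xi),\frac1N\sum_i\delta_{\xi^i}\big)$. Projecting on the ball of radius $R$ gives
\[
e_N(\xi)\le6\,\E(|\xi|-R)_+^2+3\sup_\mu\E\,\WW^2(\mu,\mu^N).
\]
Here $\mu$ ranges over the laws on that ball, and $\mu^N$ is the empirical measure of an i.i.d.\ sample from $\mu$. The supremum tends to $0$, as one sees by using a fine finite partition of the ball. Also $(|x|-R)_+^2\le(|x|^2-R^2)_+\le\vartheta_R(x)$. Therefore, for $N\ge N_R$ and all $\xi$,
\[
e_N(\xi)+N^{-1}\br\xi^2\le C\,\Pi_R(\xi).
\]

Now $|G_N(\chi^{(N)})-G(\chi)|\le Ce_N(\xi)^{1/2}$. The defect of the sample has two sources. Replacing $\rho_r$ by the empirical measure contributes at most $Ce_N(X_r)$. Replacing $\E^1f$ by an average of $N$ conditionally independent terms contributes at most $CN^{-1}\br{X_r}^2$, since only the arguments $x$ and $u$ of $f$ vary with $\omega^1$. Neither bound involves $Y$ or $z$. \qed

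\subsection{Proof of Lemma \ref{track}}

In case (II), compare the solution of \eqref{part} with the sample of the trajectory of $a$. Gronwall's lemma, Lemma \ref{moment} and \eqref{UI} give
\[
|v_N(t,\chi^{(N)})-w^{\mathbb B}(t,\chi)|\le C\,\Pi_R(\xi)^{1/2},\qquad N\ge N_R,
\]
uniformly in $t$. This suffices.

Consider case (I). The particle controls may depend on all the idiosyncratic noises. We construct a single mean-field particle that follows the particle system while having a Brownian motion of its own. Start at time $0$ from $\chi^{(N)}$, with horizon $H=T-t\in(0,T+1]$; for $H=0$ use Lemma \ref{moment}. By the isomorphism argument in the proof of Proposition \ref{propw}, fixing this initial variable does not change $v_N$. All estimates below are uniform in $H$.

\emph{Step 1: discretization.}
Fix $\delta\in(0,1)$. Let $Q=[-\delta,\delta]^n$, and let $U_\delta$ be a product of finite $\delta$-nets of $U^0$ and $U^1$. Take any particle control. Changing its cost by at most $C\delta$, we may assume that the $u^i$ take values in $U_\delta$ and that the control is piecewise constant on a grid $t_k=kh$ of $[0,H]$. The grid may then be refined at will. Let $(X^i_k,Y_k)$ be the Euler scheme of \eqref{part}, with empirical measure $\rho^N_k$ and controls $(u^i_k,Z_k)$.

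Regard $\Omega^{(N)}$ as a new common space, on which the uniform variables and the entire paths of $B^1,\dots,B^N$ are known at time $0$. With the Brownian motion $W$, this filtered space is isomorphic to $\Omega^0$. Denote its points by $\omega$. Take a new copy of $\Omega^1$ as the individual space, with Brownian motion $B$, and split its uniform coordinate into independent uniform variables $\upsilon_{-1},\upsilon_0,\upsilon_1,\dots$. Put
\[
\Delta^i_k=\frac{B^i_{t_{k+1}}-B^i_{t_k}}{\sqrt h},\qquad\Delta_k=\frac{B_{t_{k+1}}-B_{t_k}}{\sqrt h},\qquad\Delta W_k=W_{t_{k+1}}-W_{t_k}.
\]
Let $\mathcal K_k$ be generated by $\F^{(N)}_{t_k}$, the path of $B$ up to $t_k$, and $\upsilon_{-1},\dots,\upsilon_k$.

\emph{Step 2: the coupling.}
We construct $\mathcal K_k$-measurable variables $\tilde X_k$, not involving $\upsilon_k$, whose conditional law given $\omega$ is
\[
q_k=\frac1N\sum_i\operatorname{Unif}(X^i_k+Q).
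\]
Use $\upsilon_{-1}$ to draw $\tilde X_0$ from $q_0$. Given $\tilde X_k$, use $\upsilon_k$ to draw $I'$ uniformly from $\{i:\tilde X_k-X^i_k\in Q\}$. Given $\omega$, the pair $(I',\tilde X_k-X_k^{I'})$ is then uniform on $\{1,\dots,N\}\times Q$. Put
\[
u_k=u_k^{I'},\qquad S_k=\{i:\tilde X_k-X^i_k\in Q,\ u^i_k=u_k\}.
\]
Given $(\omega,\tilde X_k,u_k)$, the index $I'$ is uniform on $S_k$.

Consider the optimal transport map from the standard Gaussian law to $|S_k|^{-1}\sum_{i\in S_k}\delta_{\Delta^i_k}$. The atoms are almost surely distinct, and the map is unique and has a version that is jointly measurable in the atoms. Define $I_k\in S_k$ by requiring that $\Delta_k^{I_k}$ be the image of $\Delta_k$. The variable $\Delta_k$ is independent of $\mathcal K_k$ and $\omega$ jointly, so $I_k$ is uniform on $S_k$ given $\mathcal K_k$ and $\omega$. This has three consequences.
\begin{enumerate}
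\item[(a)] Given $\omega$, the pair $(I_k,\tilde X_k-X_k^{I_k})$ is uniform on $\{1,\dots,N\}\times Q$. Also $u_k^{I_k}=u_k$.
\item[(b)] Given $\mathcal K_k$, the index $I_k$ is independent of $(\Delta W_k,\Delta_k^1,\dots,\Delta_k^N)$.
\item[(c)] $\E[|\Delta_k-\Delta_k^{I_k}|^2\mid\mathcal K_k]=\epsilon(|S_k|)$. Here $\epsilon(j)$ is the mean squared Wasserstein distance between the Gaussian law and the empirical measure of $j$ independent samples from it. It is bounded and tends to $0$.
\end{enumerate}
Set $\tilde X_{k+1}=\tilde X_k+X^{I_k}_{k+1}-X^{I_k}_k$. By (a), its conditional law is $q_{k+1}$. This completes the induction.

\emph{Step 3: the error.}
The values $(u_k,Z_k)$ define an extended control on the new space. Let $(\hat X_s,\hat Y_s)$ be its trajectory from $(\tilde X_0,\eta)$, and let $(\hat X_k,\hat Y_k)$ be the Euler scheme. The scheme and its conditional law $\hat\rho_k$ are $\mathcal K_k$-measurable. The usual $L^2$ error bound is $C\sqrt h$, uniformly in $u$; for the component $\hat Y$ the constant also depends on the fixed process $Z$.

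Write $\hat b_k=b(\hat X_k,\hat\rho_k,u_k)$ and $b^i_k=b(X^i_k,\rho^N_k,u^i_k)$, and likewise for $\sigma$ and $\varsigma$. The difference $D_k=\hat X_k-\tilde X_k$ satisfies $D_0=0$ and
\begin{align*}
D_{k+1}=D_k&+h(\hat b_k-b_k^{I_k})+(\hat\sigma_k-\sigma_k^{I_k})\Delta W_k\\
&+\sqrt h\,(\hat\varsigma_k-\varsigma_k^{I_k})\Delta_k^{I_k}+\sqrt h\,\hat\varsigma_k(\Delta_k-\Delta_k^{I_k}).
\end{align*}
By (b), the last three terms are centred given $\mathcal K_k$. By (a),
\[
\E\,\WW^2(\hat\rho_k,\rho^N_k)\le\|\hat X_k-X_k^{I_k}\|^2\le2\|D_k\|^2+2n\delta^2 .
\]
Using (b) and (c) for the variances, we obtain
\[
\|D_{k+1}\|^2\le(1+Ch)\|D_k\|^2+Ch(\delta^2+r_k),\qquad r_k=\E\big[|\hat\varsigma_k|^2\epsilon(|S_k|)\big].
\]
By (a) again, the average of $f$ in \eqref{part} is the conditional expectation, given $\omega$, of the term with index $I_k$. The stochastic integrals in $\hat Y$ and $Y$ coincide. Hence
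\[
\|\hat Y_{k+1}-Y_{k+1}\|\le(1+Ch)\|\hat Y_k-Y_k\|+Ch(\|D_k\|+\delta).
\]

\emph{Step 4: the sets $S_k$ are large.}
Given $\omega$, the density of $(\tilde X_k,u_k)$ at $(x,v)\in\R^n\times U_\delta$ is
\[
\frac{\#\{i:x-X^i_k\in Q,\ u^i_k=v\}}{N(2\delta)^n}.
\]
Also $\|\tilde X_k\|\le C\br\xi$. Therefore, for all $j$ and $R$,
\[
\mathbb P(|S_k|\le j)\le\frac{C\br\xi^2}{R^2}+\frac{j\,|U_\delta|\,(R/\delta)^n}{N}.
\]
So $|S_k|\to\infty$ in probability as $N\to\infty$, uniformly in $k$, $h$ and the control.

The law of $\tilde X_0$ is $\LL(\xi)*\operatorname{Unif}(Q)$, whatever $N$ is. By \eqref{UI}, the variables $|\hat X_s|^2$ are uniformly integrable over all $s$, $N$ and controls. The same is then true of their conditional expectations. Since
\[
|\hat\varsigma_k|^2\le C\big(1+|\hat X_k|^2+\E[|\hat X_k|^2\mid\omega]\big),\qquad\|\hat X_k-\hat X_{t_k}\|^2\le Ch\br\xi^2,
\]
we get $r_k\le\epsilon_N+Ch\br\xi^2$. Here $\epsilon_N\to0$, and $\epsilon_N$ depends on $\delta$ and $\xi$ but not on $h$ or the control.

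Apply the discrete Gronwall lemma and let $h\to0$. Since $g$ is Lipschitz on $\mathscr M$, we find that $w(t,[(\tilde X_0,\eta)])$ exceeds the cost of the particle control by at most $C(\delta+\epsilon_N^{1/2})$. Moreover, $\WW([(\tilde X_0,\eta)],[\chi])\le e_N(\xi)^{1/2}+\sqrt n\,\delta$. Therefore
\[
w(t,\chi)\le v_N(t,\chi^{(N)})+C\big(\delta+\epsilon_N^{1/2}+e_N(\xi)^{1/2}\big).
\]
Let $N\to\infty$ and then $\delta\to0$. \qed

\subsection{Proof of Lemma \ref{smooth}}

Say that a function $v$ on $[-1,t_1]\times\PP(\R^m)$ has \emph{property} $\mathrm M(\Lambda',c')$ if
\[
v(t,P_s)\le v(t+h,P_{s+h})+\Lambda'\int_s^{s+h}\mathcal D_r\dd r+c'h
\]
for all $s\ge0$, all $-1\le t<t+h\le t_1$, and all It\^o processes and particle controls on $[s,s+h]$.

\emph{Step 1: a penalized value function.}
For $p\in L^2(\F^{(N)}_s;\R^m)$, let $v(t,p)$ be the infimum of
\[
G_N(P_{s+t_1-t})+\Lambda\int_s^{s+t_1-t}\mathcal D_r\dd r
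\]
over all It\^o processes with $P_s=p$ and all particle controls.

Given such a pair, put $e=\beta'-\beta(P,\alpha)$ and $e'=\Sigma'-\Sigma(P,\alpha)$. Solve \eqref{part} from another point $p'$, with the same control and the additional terms $e\dd r+e'\dd\mathbf W$. The defect is unchanged, and the endpoint moves by at most $C\|p-p'\|$. Thus $v(t,\cdot)$ is Lipschitz, with a constant $L_1$ independent of $N$ and $\Lambda$. As in Proposition \ref{propw}, it depends only on $\LL(p)$ and not on $s$. Concatenation gives $\mathrm M(\Lambda,0)$.

Deleting $e$ and $e'$ moves the endpoint by at most $C(\int\mathcal D)^{1/2}$. By Young's inequality, $v\ge v_N-C/\Lambda$. An exact trajectory, with $Z=0$ in case (I), gives
\[
v(t_1-r,p)\le G_N(p)+C\sqrt r\,\br p .
\]
In particular $|v(t,p)|\le C\br p$. Applying $\mathrm M(\Lambda,0)$ to a constant process shows that $v(t,p)+C\Lambda\br p^2t$ is nondecreasing in $t$. So $v$ is Borel in $t$.

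\emph{Step 2: Lasry--Lions regularization.}
On $L^2(\F^{(N)}_s;\R^m)$, put
\[
v_1(t,p)=\sup_q\Big\{v(t,p+q)-\frac{\|q\|^2}{2\varepsilon}\Big\},\qquad
v_2(t,p)=\inf_q\Big\{v_1(t,p+q)+\frac{\|q\|^2}{\varepsilon}\Big\}.
\]
Since the probability space is atomless, these are the lifts of the corresponding convolutions with $\WW^2$. They are therefore law-invariant and do not depend on $s$. They are $L_1$-Lipschitz, Borel in $t$, and within $C\varepsilon$ of $v$. In both formulas we may restrict to $\|q\|\le2L_1\varepsilon$. The function $v_2+\varepsilon^{-1}\|\cdot\|^2$ is convex and $v_2-\varepsilon^{-1}\|\cdot\|^2$ is concave, so $v_2(t,\cdot)$ has a $(2/\varepsilon)$-Lipschitz Fr\'echet gradient \cite{LLi}.

Let $P$ be an It\^o process on $[s,s+h]$. For $q\in L^2(\F^{(N)}_s)$, the process $P+q$ has defect at most $2\mathcal D+2L^2\|q\|^2$. Apply $\mathrm M(\Lambda,0)$ to $P+q$ and take the supremum over $\|q\|\le2L_1\varepsilon$. This shows that $v_1$ has property $\mathrm M(2\Lambda,C\Lambda\varepsilon^2)$.

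For $v_2$, we must consider shifts that are measurable only at the final time. Let $q\in L^2(\F^{(N)}_{s+h})$ with $\|q\|\le2L_1\varepsilon$. By martingale representation,
\[
q_r:=\E[q\mid\F^{(N)}_r]=q_s+\int_s^r\zeta\dd\mathbf W,\qquad\|q_s\|^2=\|q\|^2-\int_s^{s+h}\|\zeta_r\|^2\dd r .
\]
The process $P_r+q_r$ has defect at most $3(\mathcal D_r+L^2\|q\|^2+\|\zeta_r\|^2)$. Hence
\begin{align*}
v_2(t,P_s)&\le v_1(t,P_s+q_s)+\varepsilon^{-1}\|q_s\|^2\\
&\le v_1(t+h,P_{s+h}+q)+\varepsilon^{-1}\|q\|^2+6\Lambda\int_s^{s+h}\mathcal D_r\dd r\\
&\qquad+C\Lambda\varepsilon^2h+(6\Lambda-\varepsilon^{-1})\int_s^{s+h}\|\zeta_r\|^2\dd r .
\end{align*}
The last term is nonpositive. Taking the infimum over $q$ shows that $v_2$ has property $\mathrm M(6\Lambda,C\Lambda\varepsilon^2)$.

\emph{Step 3: mollification.}
Extend $v_2$ by $0$ for $t>t_1$. Let $\kappa_\varepsilon$ be a smooth probability density supported in $(0,\varepsilon)$. Let $\Xi$ be a centred nondegenerate Gaussian vector in $\R^m$ with $\|\Xi\|=\varepsilon$. Define
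\[
v_3(t,\pi)=\int\kappa_\varepsilon(r)\,v_2(t-r,\pi)\dd r,\qquad\phi(t,\pi)=v_3(t,\pi*\LL(\Xi)).
\]
On $[0,t_1]$, the function $v_3$ inherits the property of $v_2$. Enlarge the probability space so that $\Xi$ is independent of everything else and is known at time $0$. The enlarged filtered space is isomorphic to the original one. The process $P+\Xi$ has defect at most $2\mathcal D+2L^2\varepsilon^2$, which gives \eqref{s1}. The growth bound and \eqref{s2} follow from Step 1 and $|v_2-v|\le C\varepsilon$.

It remains to check that $\phi\in\mathcal C^{1,2}$. The lift of $v_3$, its time derivative and its Fr\'echet gradient are jointly continuous, and the gradient is $(2/\varepsilon)$-Lipschitz in $p$. We use \cite[Proposition 5.36]{CD}: if the lift of a function has a Lipschitz gradient, then at each measure the Lions derivative has a version that is Lipschitz on $\R^m$ with the same constant. Let $H_{t,\pi}$ be this version of $\partial_\pi v_3(t,\pi*\LL(\Xi))$. Then
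\[
\partial_\pi\phi(t,\pi)(p)=\E[H_{t,\pi}(p+\Xi)].
\]
This function is smooth in $p$, and its derivative in $p$ is bounded by $2/\varepsilon$.

Let $(t_j,\pi_j)\to(t,\pi)$. Choose $P_j\to P$ in $L^2$ with these laws, independent of $\Xi$. Continuity of the gradient and the uniform Lipschitz bound give
\[
H_{t_j,\pi_j}(P+\Xi)\to H_{t,\pi}(P+\Xi)\quad\text{in }L^2.
\]
The law of $P+\Xi$ has full support. Hence the equi-Lipschitz functions $H_{t_j,\pi_j}$ converge to $H_{t,\pi}$ locally uniformly, with uniform linear growth. Their Gaussian convolutions, and the first derivatives of these convolutions, therefore converge locally uniformly. So $\partial_\pi\phi$ and $\partial_p\partial_\pi\phi$ are jointly continuous. \qed

\end{document}
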